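# Factor Group-Sparse Regularization Recovers Overcomplete Dictionaries of Unknown Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that $\ell_1$ dictionary learning can identify a dictionary without being told how many atoms it has. We penalize the $\ell_1$ norm of the codes plus the sum of the $q$th powers of the atom norms, for any $q\ge2$. The case $q=2$ is weight decay. Suppose polynomially many samples are generated from an incoherent dictionary of $K$ atoms in $\mathbb R^d$, with $s$ atoms per sample on average. We prove that every global minimizer, over factorizations of all widths, consists of the true atoms and codes up to order and scale. Every surplus atom is exactly zero. For random dictionaries this holds when $s(K/d)^{2/q}\le d/\mathrm{polylog}\,K$, and it fails when $s(K/d)^{2/q}\ge Cd$. Thus weight decay identifies up to about $d^2/s$ atoms, and no more. We also bound the error of factorizations that are neither exact nor optimal.

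## 1 Introduction

Dictionary learning asks us to recover a dictionary $A^*\in\mathbb R^{d\times K}$ and sparse codes $B^*\in\mathbb R^{K\times n}$ from $X=A^*B^*$. The dictionary is *overcomplete* when $K>d$. The same model underlies the sparse autoencoders used to interpret neural networks [1], where the number of features $K$ is unknown.

**$\ell_1$ dictionary learning.** The standard approach fixes a width $m$ and solves
$$\underset{A\in\mathbb R^{d\times m},\,B}{\text{minimize}}\ \|B\|_1\quad\text{subject to}\quad AB=X,\ \ \|a_j\|\le1\ \text{ for all } j. \tag{1}$$
When $m=K$, the truth is a local minimum of (1) under suitable conditions [2, 3, 4]. For square dictionaries it can be the only sharp local minimum [5].

**Unknown width.** The truth is no longer optimal as soon as $m>K$, because turning a sample with two or more active atoms into a new atom lowers the objective. When $m\ge n$, it is optimal to use one atom per sample; see [6] for this regime. Sulam et al. [7] show that a good oversized dictionary contains approximations to the true atoms, and they discard the surplus afterwards. In practice, the features found by sparse autoencoders change with the width [8], and whether a uniquely correct dictionary exists is regarded as open [9]. Dorrell [10] studies the optimality conditions of such objectives.

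**Other regularizers.** Hu and Huang [11] and Sun and Huang [12] obtain global identifiability from a determinant penalty. The second paper covers overcomplete dictionaries and is the closest earlier work. Both take the width equal to $K$. Penalties on the norms of the atoms have been proposed for selecting the width [13], but we know of no recovery guarantee for them. Special-purpose algorithms such as [14] recover dictionaries without minimizing an objective of this kind. Our question concerns the objective:

> Does $\ell_1$ dictionary learning with a penalty on the atom norms have the truth as its only global minimizer, whatever the width? If so, for how many atoms?

**Factor regularizers.** Fan, Ding, Chen and Udell [15] met the analogous difficulty in low-rank recovery. Their factor group-sparse regularizers (FGSR) charge each column of one factor and each row of the other, with different exponents. After rescaling, each rank-one term pays a concave function of its size, and the least total cost is a Schatten-$p$ quasi-norm with $p<1$. This makes the method insensitive to the initial rank. We use their idea with the $\ell_1$ norm on the rows of $B$. The SVD then no longer gives the minimizer, and our task is to find what does.

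**Our methods and contributions.**

- We prove exact recovery at every global minimizer, over all widths, for each $q\ge2$. The sparsity may be nearly linear in $d$.
- We determine the largest recoverable number of atoms up to logarithmic factors. It is $d\,(d/s)^{q/2}$.
- We prove a global error bound, which covers noise and inexact optimization.

The main tool is a dual certificate built for an arbitrary competing dictionary.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|B\|_1$ for the entrywise $\ell_1$ norm. The columns of $A$ are $a_j$. The columns of $B$ are $b_k$ and its rows are $b^j$. Let $\|A\|_{2,q}^q=\sum_j\|a_j\|^q$, and let $A_T$ be the submatrix with columns in $T$. Proofs are in the supplement.

## 2 FGSR charges a concave price for each atom

**Model.** The dictionary $A^*$ has $K\ge d$ unit columns, and $L:=\|A^*\|^2$. The entries of $B^*$ are i.i.d. copies of $\varepsilon\rho$, where

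- $\varepsilon=\pm1$ with probability $\theta/2$ each, and $\varepsilon=0$ otherwise;
- $\rho>0$ is independent of $\varepsilon$, with $\mathbb E\rho=1$ and $\mathbb E e^{\rho^2/\sigma^2}\le2$.

This includes the Bernoulli–Gaussian model. We assume $s:=\theta K\ge1$.

Fix $q\ge2$ and put $p=q/(q+1)$. We study
$$\underset{m,\,A,\,B}{\text{minimize}}\ \ F(A,B):=\|A\|_{2,q}^q+\frac{q}{\theta n}\|B\|_1\quad\text{subject to}\quad AB=X. \tag{2}$$
The weight $q/(\theta n)$ is only a normalization. Any other positive weight gives the same minimizers up to a rescaling $(A,B)\mapsto(cA,B/c)$, so there is no parameter to tune.

For $u>0$, the function $r^q+qu/r$ has minimum $(q+1)u^p$, attained only at $r=u^{1/(q+1)}$. Optimizing the scale of each atom therefore turns $F$ into
$$(q+1)\sum_j\Big(\frac{\|a_j\|\,\|b^j\|_1}{\theta n}\Big)^{p}. \tag{3}$$
This is the rescaling behind [15, Theorems 1 and 2], where $\|b^j\|$ appears in place of $\|b^j\|_1$. Because $p<1$, a rarely used atom is expensive relative to its use. For the same reason, heavily used atoms are cheap, so a small dense basis might beat the truth. The next two sections determine when it does.

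## 3 Recovery guarantees

Constants $c,C,c_0$ depend only on $q$ and $\sigma$. Put $\delta=c_0/\log K$, with $c_0$ sufficiently small. We assume:

- **(A1)** $\theta L^{1+2/q}\le\delta^{4q+12}$.
- **(A2)** $\|A^*_T\|^2\le1+\delta^3$ whenever $|T|\le L^{2/q}\delta^{-12}$.
- **(A3)** $K^3d\,s^{3q/2}\delta^{-23q}\le n\le K^{10q}$.

Condition (A2) is a one-sided restricted isometry property whose order does not grow with $s$. Under (A1), condition (A3) holds for all $K^{4q}\le n\le K^{10q}$. Some upper limit on $n$ is needed when $K>d$, since the model eventually produces a dense code.

### 3.1 Recovery with an optimal solution

**Theorem 1.** *Assume (A1)–(A3). With probability at least $1-1/K$, the minimizers of (2) are, up to a signed permutation of the atoms, exactly the pairs*
$$A=\big[\,A^*\operatorname{diag}(r)\ \ \ 0\,\big],\qquad B=\begin{bmatrix}\operatorname{diag}(r)^{-1}B^*\\0\end{bmatrix},\qquad r_i=\Big(\frac{\|b^{*i}\|_1}{\theta n}\Big)^{1/(q+1)} .$$

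The same conclusion follows for any fixed width $m\ge K$. At the optimum no atom is split, merged or duplicated, and the number of nonzero atoms equals $K$.

### 3.2 Bound with arbitrary $A$ and $B$

Match some of the true atoms with distinct columns of $A$, allowing sign changes. Let $\operatorname{err}(A)$ be the minimum, over all such matchings, of
$$\sum_{(i,j)\text{ matched}}\|\pm a_j-a_i^*\|^2+\#\{\text{unmatched }i\}+\sum_{j\text{ unmatched}}\|a_j\|^q .$$

**Theorem 2.** *Assume (A1)–(A3), and put $R=\sqrt s/\delta$ and $\epsilon_n=\delta^{-(q+5)/2}(K^3d\,s^{q/2}/n)^{1/2}$. With probability at least $1-1/(2K)$, every pair $(A,B)$ of any width with $\|A\|_{2,q}^q\le2(q+1)K$ satisfies*
$$c\,\delta^2\operatorname{err}(A)\le F(A,B)-F(A^*,B^*)+\frac{qR}{\theta n}\sum_{k=1}^n\|x_k-Ab_k\|+C\epsilon_n .$$

The pair need not satisfy $AB=X$. If the data are noisy, each residual is at most the training residual plus the norm of the noise.

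## 4 The number of atoms is optimal up to logarithms

The Schatten-$p$ solution of [15] competes with the truth in (2), and it wins when there are too many atoms.

**Theorem 3.** *Let $A^*$ be any dictionary with unit columns, and let $n\ge K^3$. If $s(K/d)^{2/q}\ge Cd$, then with probability at least $1-C/K$ no rescaling of $(A^*,B^*)$ minimizes (2).*

**Corollary 4.** *Let the atoms be independent and uniform on the sphere, and assume (A3). With probability at least $1-C/K$:*

- *the conclusion of Theorem 1 holds if $s(K/d)^{2/q}\le\delta^{4q+13}d$;*
- *it fails if $s(K/d)^{2/q}\ge Cd$.*

For weight decay the threshold is $sK\approx d^2$. When $s\le d^{1-\Omega(1)}$, a large enough constant $q$ reaches any polynomial degree of overcompleteness.

## 5 Conclusion

A factor group-sparse penalty makes the true dictionary the unique optimum of $\ell_1$ dictionary learning at every width $m\ge K$. The exponent $q$ determines how many atoms can be recovered.

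Several questions remain. We give no efficient algorithm for the nonconvex problem (2). Our logarithmic factors and sample size are not optimized, and for known $K$ the method of [12] needs far fewer samples. Exponents $q<2$ and correlated supports are not covered.

# Supplement

## A Preliminaries

Write $\ell=\log K$. The notation $\lesssim$ hides constants that depend on $q$ and $\sigma$ but not on $c_0$, which is chosen last. Note that $\delta\ell=c_0$. By (A1), $1/K\le\theta\le\delta^{4q+12}$, so $K$ is large and $R^2\le K$. By (A2), $|\langle a_i^*,a_l^*\rangle|\le\delta^3$ for $i\ne l$.

A generic sample is $x=A^*b$, with sign vector $\varepsilon$ and support $S$. Let $P_T$ be the coordinate projector onto $T$, and put $P=P_S$. "Almost always" means with probability at least $1-K^{-200q}$. We use three standard tools.

**(T1) Random submatrices** [16, Theorem 1.1]. If $H$ is a Hermitian $K\times K$ matrix with zero diagonal and $k\ge2\ell$, then
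$$(\mathbb E\|PHP\|^k)^{1/k}\lesssim k\max|H_{il}|+\sqrt{\theta k}\max_l\|He_l\|+\theta\|H\|.$$
Let $O$ be real with zero diagonal, and with all rows and columns of norm at most $\beta$. Apply the bound to the Hermitian and skew-Hermitian parts of $O$, and use Markov's inequality. Almost always,
$$\|POP\|\lesssim\ell\max|O_{il}|+\beta\sqrt{\theta\ell}+\theta\|O\|.$$

**(T2) Matrix Chernoff** [17]. Let $Y_k$ be independent positive semidefinite matrices of dimension at most $K$ and norm at most $\beta$. Almost always, $\|\sum Y_k\|\lesssim\|\sum\mathbb EY_k\|+\beta\ell$. In particular, $\|WP\|^2\lesssim\theta\|W\|^2+\ell\max_i\|w_i\|^2$ for a fixed matrix or row vector $W$.

**(T3) Hoeffding.** If $v$ is determined by $S$, then almost always $|\langle v,\varepsilon\rangle|\lesssim\sqrt\ell\,\|Pv\|$.

Define
$$g_A(x)=\max\{\langle\eta,x\rangle:\ \|A^T\eta\|_\infty\le1,\ \|\eta\|\le R\}\ge0 .$$
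Every code $b'$ satisfies
$$\|b'\|_1\ge g_A(x)-R\|x-Ab'\|. \tag{4}$$

## B The population objective grows away from the truth

**Proposition 5.** *Assume (A1) and (A2). If $\|A\|_{2,q}^q\le2(q+1)K$, then*
$$\|A\|_{2,q}^q+\frac q\theta\,\mathbb E g_A(x)\ge(q+1)K+c\,\delta^2\operatorname{err}(A)-K^{-40q}.$$

Fix such an $A$. Put $\Lambda=L/\delta$, $\varrho=\Lambda^{2/q}$ and $\tau=\delta^4$. By (A1),
$$\theta\Lambda\le\delta^{19},\qquad \theta L\varrho\le\delta^{4q+11}. \tag{5}$$

### B.1 Removing the heavily loaded directions

Choose an orthogonal projector $\Pi$ that minimizes $\sum_j\|\Pi a_j\|^q+\Lambda\dim\ker\Pi$. Put
$$\tilde a_j=\Pi a_j,\quad r_j=\|\tilde a_j\|,\quad \bar a_i=\Pi a_i^*,\quad \omega_i=1-\|\bar a_i\|^2,\quad E=\sum_j(\|a_j\|^q-r_j^q).$$
Comparison with the identity gives $E\ge\Lambda\dim\ker\Pi$. Hence
$$\sum_i\omega_i\le L\dim\ker\Pi\le\delta E. \tag{6}$$
Next compare with $\Pi-yy^T$, where $y$ is a unit vector in the range of $\Pi$. Since $r^q-(r^2-u^2)^{q/2}\ge r^{q-2}u^2$ for $|u|\le r$, we get
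$$\sum_jr_j^{q-2}\tilde a_j\tilde a_j^T\preceq\Lambda I,\qquad\text{and so}\qquad r_j^2\le\varrho. \tag{7}$$
Let $\Gamma_{ij}=\langle a_i^*,\tilde a_j\rangle=\langle\bar a_i,\tilde a_j\rangle$. For every $j$,
$$\sum_{i:\,|\Gamma_{ij}|\ge\delta^5}\Gamma_{ij}^2\le(1+\delta^3)\,r_j^2. \tag{8}$$
This follows from (A2) if the sum has at most $t=\lfloor L^{2/q}\delta^{-12}\rfloor$ terms. If it had more, then (A2) applied to $t$ of them would give $t\delta^{10}\le2\varrho$, which is false.

### B.2 Matched and unmatched atoms

Call a true index $i$ and a column $j$ *neighbors*, written $i\sim j$, if $|\Gamma_{ij}|>1/10$. Put $\alpha_i=\max_j|\Gamma_{ij}|$.

- The index $i$ is *simple* if it has exactly one neighbor $j(i)$ and $\alpha_i\in[1/2,2]$.
- It is *matched* if, in addition, $r_{j(i)}^2\le\alpha_i^2+\delta^2$.

For matched $i$, choose the sign of the column so that $\Gamma_{i,j(i)}=\alpha_i$. Then $\|\tilde a_{j(i)}-\alpha_ia_i^*\|\le\delta$, and so
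$$|\Gamma_{l,j(i)}|\le2\delta\qquad(l\ne i). \tag{9}$$
In particular, $j(i)$ has no other neighbor.

Let $G$ be the set of matched indices, $U$ its complement, and $J$ the set of columns outside $j(G)$. Every pair of neighbors is either a matched pair or lies in $U\times J$. Put
$$Q=|U|+\sum_{j\in J}r_j^q .$$

A simple index in $U$ is *shared* if another simple index has the same neighbor. Otherwise it is *lone*. Order the shared indices of each column cyclically, and write $i'$ for the successor of $i$. For $i\in U$ define
$$\begin{aligned}
&i\text{ shared, } j=j(i):&&\lambda_i=2/\alpha_i,&&w_i=(1-\delta^3)\operatorname{sign}(\Gamma_{ij})\Big(\frac{2\bar a_i}{\Gamma_{ij}}-\frac{\bar a_{i'}}{\Gamma_{i'j}}\Big);\\
&\text{otherwise:}&&\lambda_i=\min(2,1/\alpha_i),&&w_i=(1-\delta^3)\lambda_i\bar a_i .
\end{aligned}$$
In both cases
$$|\langle w_i,\tilde a_j\rangle|\le1-\delta^3\qquad\text{for all }j. \tag{10}$$
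Indeed, for shared $i$ the absolute inner product is $1-\delta^3$ at $j(i)$ and at most $6/10$ elsewhere.

**Lemma 6.** $\displaystyle q\sum_{i\in U}\langle w_i,\bar a_i\rangle+\sum_{j\in J}r_j^q\ge(q+1)|U|+c\,\delta^2Q-C\delta E.$

*Proof.* Put
$$\pi_i=\sum_{j\sim i}|\Gamma_{ij}|^q,\qquad \zeta_j=(1+\delta^3)^{q/2}r_j^q-\sum_{i\sim j}|\Gamma_{ij}|^q.$$
By (8) and $q\ge2$, we have $\zeta_j\ge0$.

Recall that $q/\alpha+\alpha^q\ge q+1$, with equality only at $\alpha=1$. So $q\lambda_i+\pi_i\ge q+1$ for lone $i$. Every other $i\in U$ satisfies $q\lambda_i+\pi_i\ge q+1+c(1+\pi_i)$, as four cases show.

- If $\alpha_i<1/2$, then $q\lambda_i=2q\ge q+2$.
- If $\alpha_i>2$, then $q/\alpha_i+\alpha_i^q-(q+1)\ge c(1+\alpha_i^q)$.
- If $\alpha_i\in[1/2,2]$ and $i$ has a second neighbor, then $\pi_i-\alpha_i^q\ge10^{-q}$.
- If $i$ is shared, then $q\lambda_i\ge q/\alpha_i+1$ and $\pi_i=\alpha_i^q\le2^q$.

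Let $Z=\sum_{i\in U\text{ not lone}}(1+\pi_i)+\sum_{j\in J}\zeta_j$. Summing gives
$$q\sum_{i\in U}\lambda_i+(1+\delta^3)^{q/2}\sum_{j\in J}r_j^q\ge(q+1)|U|+cZ .$$

Distinct lone indices have distinct neighbors. Let $i$ be lone. If $j(i)$ has another neighbor $l$, then $l$ is not simple, and the pair $(l,j(i))$ contributes at least $10^{-q}$ to $\pi_l$. Otherwise $\zeta_{j(i)}\ge r_{j(i)}^q-\alpha_i^q\ge c\delta^2$, because $i$ is not matched. So there are $\lesssim Z/\delta^2$ lone indices, and
$$Q\le\sum_{i\in U}(1+\pi_i)+\sum_{j\in J}\zeta_j\lesssim Z/\delta^2 .$$

Finally, $|\langle\bar a_i,\bar a_{i'}\rangle|\le\delta^3+\omega_i+\omega_{i'}$. With (6), this gives
$$\sum_U\langle w_i,\bar a_i\rangle\ge\sum_U\lambda_i-C\delta^3|U|-C\delta E.$$
All errors of order $\delta^3Q$ are absorbed by $c\delta^2Q$. ∎

### B.3 The dual certificate

Put $\kappa=\delta^6L^{-1/q}$, so that $\kappa\sqrt\varrho\le\delta^{5.5}$. Let
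$$\mathcal V=\{V\in\mathbb R^{d\times K}:\ \Pi V=V,\ \ v_i=0\text{ for }i\in U,\ \ \max_i\|v_i\|\le\kappa,\ \ \|V\|\le\kappa\sqrt L\}.$$
Given $V\in\mathcal V$, define for $i\in G$
$$w_i=\nu_i\bar a_i+v_i,\qquad \nu_i=\frac{1-\langle\tilde a_{j(i)},v_i\rangle}{\alpha_i}\in[0,3].$$
Then $\langle\tilde a_{j(i)},w_i\rangle=1$.

The matrix $W=[w_1,\dots,w_K]$ equals $\Pi A^*Y+V$. Here $Y$ has entries of size at most $4$, with at most two nonzero entries in each row and column. Hence $\|w_i\|\lesssim1$ and $\|W\|^2\lesssim L$.

The next lemma adapts the least-squares certificate for random signs, used for example in [18], to the competing dictionary $A$.

**Lemma 7.** *For each $V\in\mathcal V$ there are a vector $\eta=\eta(\varepsilon)$ with $\|\eta\|\le R$ and a matrix $N=\Pi N$, with columns $N_i$, such that:*

1. *With probability at least $1-K^{-100q}$, we have $\|A^T\eta\|_\infty\le1$. If $J=\emptyset$, then on this event $\langle a_{j(i)},\eta\rangle=\varepsilon_i$ for $i\in G\cap S$, and $|\langle a_{j(i)},\eta\rangle|\le1/4$ for $i\in G\setminus S$.*
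2. *$\|N\|\le\kappa\sqrt L/2$ and $\|N_i\|\le\kappa/2$. Moreover, $\langle\tilde a_{j(i)},N_i\rangle=0$ for $i\in G$.*
3. *Whenever $\|Z\|\le\sqrt L$, we have $\theta^{-1}\mathbb E\langle\eta,Zb\rangle\ge\langle Z,W-N\rangle-C\delta^3Q-K^{-90q}$.*

*If $J=\emptyset$, the same holds with $\kappa=\delta^6$.*

*Proof.* **Construction.** Let $O_{il}=\langle\tilde a_{j(i)},w_l\rangle$ for $i\in G$ and $l\ne i$, and let all other entries of $O$ be zero. By (9), the entries of $O$ are $\lesssim\delta$. Its rows have norm $\lesssim\sqrt L$. Matched columns have $r_j\ge1/2$, so (7) shows that the columns of $O$ have norm $\lesssim\sqrt\Lambda$ and that $\|O\|\lesssim\sqrt{L\Lambda}$.

For $j\in J$, put $h_j=W^T\tilde a_j$ and $H_j=\{i:|h_{ji}|>\tau\}$. Let $h_j^\circ$ be $h_j$ with its entries in $H_j$ set to zero.

We have $|\langle v_i,\tilde a_j\rangle|\le\delta^{5.5}$. (This is the only use of the factor $L^{-1/q}$ in $\kappa$, which explains the last claim of the lemma.) So if $i\in H_j$, then $|\Gamma_{lj}|\ge\tau/16$ for some $l$ with $Y_{li}\ne0$. Thus $H_j$ is empty unless $r_j\ge\tau/16$, and (8) gives $|H_j|\lesssim r_j^2/\tau^2$. Therefore
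$$|H_j|^2\lesssim\varrho\,\tau^{-q-2}\,r_j^q .$$

Obtain $S'$ from $S$ by deleting every set $H_j$ with $|H_j\cap S|\ge2$. By (5),
$$\mathbb E|S\setminus S'|\le\theta^2\sum_{j\in J}|H_j|^2\lesssim\theta\delta^3Q/L. \tag{11}$$

Let $\mathcal E$ be the event, determined by $S$, on which all of the following hold:

- $\|POP\|\le1/2$, $\ \|WP\|^2\lesssim\ell$ and $|S|\lesssim s\ell$;
- $\|PO^Te_i\|\lesssim\delta\sqrt\ell$ for every $i$;
- $\|Ph_j^\circ\|\lesssim\tau\sqrt\ell$ for every $j\in J$ with $r_j>1/R$.

There are $\lesssim KR^q\le K^q$ such $j$, and $\theta\|h_j\|^2\lesssim\theta L\varrho\le\tau^2$. So (T1), (T2) and (5) give $\mathbb P(\mathcal E^c)\le K^{-150q}$.

On $\mathcal E$, for $T\subseteq S$, put $M_T=(I+P_TOP_T)^{-1}P_T$. Then $\|M_T\|\le2$ and $M_T=P_T-P_TOM_T$. Define
$$z=M_{S'}\varepsilon,\qquad \eta=Wz\ \text{ on }\mathcal E,\qquad \eta=0\ \text{ otherwise},$$
$$N=\theta^{-1}\mathbb E\big[\mathbf 1_{\mathcal E}W(P-M_S)\big]=\theta^{-1}\mathbb E\big[\mathbf 1_{\mathcal E}WPOM_S\big].$$
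Then $\|\eta\|\lesssim\sqrt s\,\ell$, so $\|\eta\|\le R$. Since $\Pi\eta=\eta$, we have $\langle a_j,\eta\rangle=\langle\tilde a_j,\eta\rangle$ for all $j$.

**Claim 1.** Apply (T3) and a union bound. Outside an event of probability $K^{-100q}$, the event $\mathcal E$ holds and

- $|(Oz)_i|\le C\delta\ell\le1/4$ for all $i$;
- $|\langle h_j^\circ,z\rangle|\le C\tau\ell\le\delta^3$ for all $j\in J$ with $r_j>1/R$.

For $i\in G$, we have $\langle\tilde a_{j(i)},\eta\rangle=z_i+(Oz)_i$. This equals $\varepsilon_i$ if $i\in S'$, and it is at most $1/4$ in size otherwise.

Columns with $r_j\le1/R$ satisfy their constraint automatically. For any other $j\in J$, the set $H_j\cap S'$ has at most one element $i$.

- If $i\in U$, then $z_i=\varepsilon_i$, and $|h_{ji}z_i|\le1-\delta^3$ by (10).
- If $i\in G$, then $|z_i|\le5/4$ and $|h_{ji}|\le1/2$.

In every case $|\langle h_j,z\rangle|\le1$.

**Claim 2.** For $i\in G$, both $\tilde a_{j(i)}^TWPe_i$ and $\tilde a_{j(i)}^TWM_Se_i$ equal $\mathbf 1_{i\in S}$. This gives the orthogonality.

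Let $y$ and $u$ be unit vectors, and put $f=W^Ty$. Then $\|f\|^2\lesssim L$, $|f_i|\lesssim1$, and
$$\theta\,|y^TNu|\le2\,\mathbb E\big[\|PO^TPf\|\,\|Pu\|\big].$$
Because $O$ has zero diagonal,
$$\mathbb E\|PO^TPf\|^2\le\theta^2\sum_{i,l}f_i^2O_{il}^2+\theta^3\|O^Tf\|^2\lesssim\theta^2L^2 .$$
Since $\mathbb E\|Pu\|^2=\theta$, Cauchy–Schwarz gives $\|N\|\lesssim\sqrt\theta\,L$.

Now take $u=e_i$ and condition on $i\in S$. With $P'=P_{S\setminus\{i\}}$,
$$PO^TPf=P'O^TP'f+f_iP'O^Te_i+\langle Oe_i,P'f\rangle e_i .$$
The three terms have second moments $\lesssim\theta^2L^2$, $\ \lesssim\theta L$ and $\lesssim\theta L+\theta^2L\Lambda$. Hence $\|N_i\|\lesssim\sqrt{\theta L}$. By (A1), $\sqrt{\theta L}\le\delta^4\kappa$, which proves both norm bounds.

**Claim 3.** We have $\mathbb E[b\mid\varepsilon]=\varepsilon$ and $\mathbb E[\varepsilon\varepsilon^T\mid S]=P$. So
$$\mathbb E\langle\eta,Zb\rangle=\mathbb E\big[\mathbf 1_{\mathcal E}\langle Z,WM_{S'}\rangle\big].$$
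By the block inversion formula, $M_S-M_{S'}$ has rank at most $|S\setminus S'|$, and its norm is at most $4$. Replacing $M_{S'}$ by $M_S$ therefore changes the inner product by $\lesssim L|S\setminus S'|$, which (11) controls. Finally,
$$\mathbb E[\mathbf 1_{\mathcal E}WM_S]=\theta(W-N)-\mathbb E[\mathbf 1_{\mathcal E^c}WP],$$
and the last term contributes at most $\theta K^{-90q}$. ∎

### B.4 Proof of Proposition 5

Let $D$ have columns $D_i=\bar a_i-\tilde a_{j(i)}/\alpha_i$ for $i\in G$, and zero columns otherwise. Choose $V\in\mathcal V$ to maximize $\langle D,V\rangle$.

The matrix $N$ depends on $V$. However, by Claim 2, it lies in $\frac12\mathcal V$ once its columns in $U$ are set to zero. Hence
$$\langle D,V-N\rangle\ge\tfrac12\langle D,V\rangle\ge0. \tag{12}$$
For $i\in G$, we have $\langle D_i,\bar a_i\rangle=-\omega_i$, and therefore
$$\langle a_i^*,w_i-N_i\rangle=1/\alpha_i-\nu_i\omega_i+\langle D_i,v_i-N_i\rangle .$$
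For $i\in U$, we have $|\langle a_i^*,N_i\rangle|\le\delta^6$.

On the event of Claim 1, $g_A(x)\ge\langle\eta,x\rangle$. By Cauchy–Schwarz, the complementary event costs $\lesssim R\sqrt s\,K^{-50q}$ in expectation. Now combine Claim 3 for $Z=A^*$ with (6), (12) and Lemma 6:
$$\|A\|_{2,q}^q+\frac q\theta\mathbb Eg_A(x)\ge\sum_{i\in G}\Big(\frac q{\alpha_i}+r_{j(i)}^q\Big)+(q+1)|U|+c\,\delta^2Q+\frac E2-K^{-40q}.$$
For $i\in G$,
$$\frac q{\alpha_i}+r_{j(i)}^q-(q+1)\gtrsim(\alpha_i-1)^2+r_{j(i)}^2-\alpha_i^2=\|\tilde a_{j(i)}-a_i^*\|^2 .$$
Also $\|a_j-\tilde a_j\|^2=\|a_j\|^2-r_j^2\lesssim\|a_j\|^q-r_j^q$ when $r_j\ge1/2$. The matching $i\mapsto j(i)$ therefore gives
$$\operatorname{err}(A)\lesssim\sum_{i\in G}\|\tilde a_{j(i)}-a_i^*\|^2+Q+E .$$
This proves the proposition. ∎

## C Proof of Theorem 2

For a sample with support $S$, let
$$\mathcal F=\{\eta:\ \|\eta\|\le R,\ \ \langle a_i^*,\eta\rangle=\varepsilon_i\ (i\in S),\ \ |\langle a_i^*,\eta\rangle|\le\tfrac12\ (i\notin S)\}.$$
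Call the sample *typical* if
$$\mathcal F\ne\emptyset,\qquad \|A_S^{*T}A_S^*-I\|\le\tfrac12,\qquad \|b\|\le R,\qquad \|b\|_1\le R^2.$$
A typical sample has $\|x\|\le2R$.

Apply Section B to $A=A^*$. Any projector has $E\le\frac q2L\dim\ker\Pi$, so the minimizing one is $\Pi=I$. Every index is matched, and $J=\emptyset$. By Lemma 7, (T1) and the tail bound on $\rho$, a sample is typical with probability at least $1-K^{-99q}$. By (A3), all $n$ samples are typical with probability at least $1-K^{-89q}$.

Columns of norm at most $1/R$ do not affect $g_A$. If $\|A\|_{2,q}^q\le2(q+1)K$, then there are $\lesssim KR^q$ other columns, each of norm $\lesssim K$.

Suppose each column moves by at most $u$. A feasible $\eta$ remains feasible after division by $1+Ru$, so $g_A(x)$ changes by at most $2R^3u$ on typical samples. A net with $u=K^{-50q}$ has log-cardinality $\lesssim KR^qd\ell$.

Let $\chi$ be the indicator that the sample is typical. Apply Hoeffding's inequality to $g_A(x)\chi\in[0,2R^2]$ over the net, and also to $\|b\|_1\chi\in[0,R^2]$. By Cauchy–Schwarz, dropping $\chi$ changes either expectation by at most $K^{-40q}$. Since $\theta^{-1}R^2\sqrt{KR^qd\ell/n}\le\epsilon_n$ and $\epsilon_n\ge K^{-5q}$, with probability at least $1-1/(2K)$ we have
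$$\frac1{\theta n}\sum_kg_A(x_k)\ge\frac1\theta\mathbb Eg_A(x)-C\epsilon_n\ \ \text{ for all such }A,\qquad F(A^*,B^*)\le(q+1)K+C\epsilon_n. \tag{13}$$
The theorem follows from (4), (13) and Proposition 5. ∎

## D Proof of Theorem 1

**Step 1: linear growth in tangent directions.** Call $D\in\mathbb R^{d\times K}$ *tangent* if $D_i\perp a_i^*$ for all $i$. Put $\psi(D)=\max_{\eta\in\mathcal F}\langle\eta,Db\rangle$ for a typical sample, and $\psi(D)=0$ otherwise.

Let $D$ be tangent with $\|D\|_F=1$. Use Lemma 7 with $A=A^*$ and $\kappa=\delta^6$, and with $V$ maximizing $\langle D,V\rangle$ over $\mathcal V$. Since $\kappa D\in\mathcal V$, we have $\langle D,V\rangle\ge\kappa$. By tangency and the argument for (12),
$$\langle D,W-N\rangle=\langle D,V-N\rangle\ge\kappa/2 .$$
Claims 1 and 3, with $Q=0$, then give $\mathbb E\psi(D)\ge\theta\delta^6/3$.

On the unit sphere, $\psi$ is bounded by $R^2$ and is $R^2$-Lipschitz. A net and Hoeffding's inequality bound its uniform sampling error by $CR^2\sqrt{dK\ell/n}$, which is at most $\theta\delta^6/12$ by (A3). By homogeneity,
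$$\sum_k\psi_k(D)\ge\tfrac14\theta n\,\delta^6\|D\|_F\qquad\text{for all tangent }D. \tag{14}$$

By Chernoff bounds and (T2), each index lies in between $1$ and $2\theta n$ of the supports $S_k$, and $\|B^*\|^2\lesssim\theta n$. These events and those of Section C hold together with probability at least $1-1/K$. We work on this event from now on.

**Step 2: localization.** Put $u_i=\|b^{*i}\|_1/(\theta n)$. By (3), the pair in the theorem has value
$$F^\circ=(q+1)\sum_iu_i^p\le F(A^*,B^*).$$
Let $(A,B)$ satisfy $AB=X$ and $F(A,B)\le F^\circ$. It suffices to show that $(A,B)$ has the stated form.

By (13), $\|A\|_{2,q}^q\le2(q+1)K$. Put $\gamma=\delta^7/R$. By (A3), $\epsilon_n\le\delta^3\gamma^q$, so Theorem 2 gives $\operatorname{err}(A)\le\gamma^q<1$. Every true atom is therefore matched. After a signed permutation,
$$\Delta:=[a_1,\dots,a_K]-A^*\quad\text{satisfies}\quad\|\Delta\|_F\le\gamma,$$
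and all other columns have norm at most $\gamma$.

**Step 3: exactness.** Put $r_i=\|a_i\|$ and $D_i=a_i^*-a_i/r_i$. Then
$$D_i=D_i^\perp+\tfrac12\|D_i\|^2a_i^*,$$
where $D^\perp$ is tangent and $\|D^\perp\|_F\ge\|D\|_F/2$.

Fix a sample $x=A^*b$ with support $S$, and take $\eta\in\mathcal F$ attaining $\psi(D^\perp)$. Then
$$\langle\eta,Db\rangle=\psi(D^\perp)+\tfrac12\sum_i|b_i|\,\|D_i\|^2\ge\psi(D^\perp).$$
The smallest singular value of $A_S$ is at least $1/2$. Define
$$\eta'=\eta-A_S(A_S^TA_S)^{-1}\Delta_S^T\eta .$$
Then $A_S^T\eta'=\varepsilon_S$ and $\|\eta'-\eta\|\le2R\|\Delta_S\|_F\le2\delta^7$. It follows that $|\langle a_j,\eta'\rangle|\le3/4$ for every column $j\notin S$, including the surplus columns.

Since $x=\sum_ib_ia_i/r_i+Db$, every $\hat b$ with $A\hat b=x$ satisfies
$$\|\hat b\|_1\ge\langle\eta',x\rangle\ge\sum_i\frac{|b_i|}{r_i}+\psi(D^\perp)-2R\|\Delta_S\|_F\|Db\|. \tag{15}$$
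By Cauchy–Schwarz,
$$\sum_k\|\Delta_{S_k}\|_F\|Db_k^*\|\le\sqrt{2\theta n}\,\gamma\,\|B^*\|\,\|D\|_F\lesssim\theta n\gamma\|D\|_F .$$
Sum (15) over the samples and use (14):
$$F(A,B)\ge\sum_{i\le K}\Big(r_i^q+\frac{qu_i}{r_i}\Big)+\sum_{j>K}\|a_j\|^q+q\Big(\frac{\delta^6}8-C\delta^7\Big)\|D\|_F .$$
The first sum is at least $F^\circ$. So $F(A,B)\le F^\circ$ forces $D=0$, $\ r_i=u_i^{1/(q+1)}$, and $a_j=0$ for $j>K$.

It also forces equality in (15) for every sample. Since $|\langle a_j,\eta'\rangle|<1$ off $S$, each column of $B$ is supported on the true support. Since $A_S$ is injective, that column is the rescaled true code. ∎

## E Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* We have $\mathbb Eu_i=1$ and $\operatorname{Var}u_i\lesssim1/(\theta n)$. Also $\mathbb E\|x\|^2\lesssim s$ and $\mathbb E\|x\|^4\lesssim s^2$. By Chebyshev's inequality, with probability at least $1-C/K$, all $u_i\ge1/2$ and $\|X\|_F^2\lesssim ns$. By (3), every rescaling of the truth then has value $\gtrsim K$.

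Now factor $X$ by its SVD. The $j$th term has $\|a_j\|\,\|b^j\|_1\le\sqrt n\,\sigma_j(X)$. By (3) and Hölder's inequality, the optimal value of (2) is at most
$$\frac{q+1}{(\theta\sqrt n)^p}\sum_{j\le d}\sigma_j(X)^p\ \lesssim\ d^{1-p/2}\Big(\frac{\sqrt s}{\theta}\Big)^p=K\Big(\frac{d}{s(K/d)^{2/q}}\Big)^{p/2}.$$
For $C$ large enough, this is smaller than the value of every rescaling of the truth. ∎

*Proof of Corollary 4.* The second claim is Theorem 3.

For the first, we use [19, Theorem 5.58]. For $t$ independent uniform unit vectors in $\mathbb R^d$, the matrix they form has norm at most $1+(C\sqrt t+u)/\sqrt d$ with probability at least $1-2e^{-cu^2}$. By a union bound, with probability at least $1-C/K$,
$$L\lesssim K/d\qquad\text{and}\qquad\|A_T^*\|\le1+C\sqrt{|T|\ell/d}\ \text{ for all }T.$$
Hence
$$\theta L^{1+2/q}\lesssim\frac{s(K/d)^{2/q}}{d}\le\delta^{4q+13},$$
which gives (A1). For $|T|\le L^{2/q}\delta^{-12}$, we get $|T|\ell/d\lesssim\delta^{4q}\le\delta^8$, which gives (A2). Theorem 1 now applies. ∎
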